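# Truthful-in-Expectation Pari-mutuel Call Auctions: A Square-Root Law in the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

A pari-mutuel call auction collects orders for claims on $S$ future states and pays the winners out of the stakes. It can find the best allocation, but it rewards strategic bidding. We determine the cost of removing that reward, up to logarithmic factors. There are $n$ risk-neutral traders, each with an arbitrary private finite list of alternative orders whose payouts and values lie in $[0,1]$. Without using a prior, we construct an auction that is truthful in expectation and whose seed money and welfare loss are both $O(\sqrt{S\log S}\,\log^{5/2}n)$ in every realization. Welfare includes the organizer's worst-case profit. One more logarithmic factor in the loss removes the seed money entirely. A version of the seeded auction runs in polynomial time and meets its bounds with high probability. Conversely, in every truthful, individually rational mechanism, seed money and welfare loss add up to $\Omega(\sqrt{\min(n,S)})$.

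## 1 Introduction

A pari-mutuel organizer can match bets that have no natural counterparty, since any collection of orders may be accepted if its stakes cover its payouts. A call auction makes full use of this freedom because the organizer sees the whole book before deciding. However, the prices then depend on the bids, and traders have a reason to misstate both what they want and what they will pay. We ask how much of the call auction's performance survives when bidding must be truthful.

**Pari-mutuel Markets** Lange and Economides [13] designed a call auction for contingent claims, and Peters, So and Ye [22] gave it a convex formulation, the CPCAM. In [23], the same authors point out that optimal bidding in this auction is hard to determine. They turn to a sequential mechanism, the SCPM, for which they establish myopic truthfulness about the limit price, and they compare it with other market-makers at equal worst-case loss. Agrawal et al. [1] later placed the SCPM and Hanson's logarithmic market scoring rule (LMSR) [9] in one framework with Vickrey–Clarke–Groves (VCG) payments. These mechanisms commit to each order before seeing the next, so their incentive properties come at the expense of the call auction's main advantage.

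**Two-sided Markets** Myerson and Satterthwaite [21] showed that truthful, voluntary and self-funding trade cannot be fully efficient. McAfee [18] showed that giving up one trade suffices when there is one good and each trader wants one unit. Gonen et al. [7] extended this to other single-valued traders, and Loertscher and Mezzetti [15] obtained asymptotic efficiency for multi-unit traders of one good. For several goods, the closest prior-free result is that of Segal-Halevi et al. [26]. It requires gross substitutes and single-good sellers, and its relative loss is about the inverse square root of the market size, times a factor exponential in the number of goods. Its incentive and budget properties are stronger than ours. Dobzinski and Ovadia [6] cover general costs with a modified VCG mechanism, at a loss proportional to the cost itself, which here can be of order $n$. Bergemann et al. [3] obtain half of the efficient gains from trade in Bayesian multidimensional markets.

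**Sampled Prices** McSherry and Talwar [20] obtained approximate truthfulness by sampling from an exponential distribution. Huang and Kannan [11] made such sampling over outcomes exactly truthful. Hsu et al. [10] used private dual prices to get approximate truthfulness with a loss nearly independent of $n$, and Brero and Lahaie [5] used the exponentiated dual objective as a likelihood for clearing prices. Our price distribution is the regularized exponential mechanism of Gopi et al. [8], applied to the dual of the call auction.

We measure a mechanism by its seed money plus its welfare loss against the optimal call auction. For risk-neutral traders with orders of at most unit size, we show that the best value achievable with truthfulness in expectation is

$$\sqrt{\min(n,S)}\quad\text{up to factors polylogarithmic in } n \text{ and } S .$$

The upper bound needs no assumption about substitutability or market thickness. Its dependence on $S$ may be surprising. An optimal solution can have about $S$ marginal orders, so discarding them in McAfee's manner suggests a loss linear in $S$. It turns out that far less than one order per state has to be given up.

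The main idea is to quote each trader prices computed without her report, and then to repair the resulting imbalance through a geometric series of further auctions. Each auction reproduces the part of the preceding one that could not be implemented truthfully. The series is in the spirit of iterated jackknife bias correction [25].

Section 2 develops the mechanism and its properties. Section 3 compares it with the LMSR and with a lower bound for all mechanisms. Section 4 discusses what remains open.

## 2 The Sampled Pari-mutuel Call Auction Mechanism (SPCAM)

There are $n\ge2$ traders and $S\ge2$ states. A *bundle* $x\in[0,1]^S$ pays $x_i$ in state $i$. Trader $j$ has a private valuation $v_j:[0,1]^S\to[0,1]$ with $v_j(0)=0$, and she maximizes expected value minus payment. She reports a finite list $L_j\ni0$ of alternative bundles together with their values. Off the list we assume only that

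$$v_j(x)\le\max\{t\,v_j(a):a\in L_j,\ t\in[0,1],\ ta\le x\}.$$

This covers every valuation on a finite set of bundles, with or without free disposal. It also covers the divisible limit orders of [23] with limit quantity at most one.

Let $\Delta$ be the simplex of state prices. A *menu* is a function $P(x)=\max_{q\in K}q\cdot x$ with $K\subseteq\Delta$ nonempty and compact. We identify a price $p\in\Delta$ with the menu $x\mapsto p\cdot x$. Menus are monotone and positively homogeneous, so some listed bundle always maximizes $v_j-P$. The first such bundle on the list is the trader's *demand*.

**Table 1: Notation**

| Variable | Name | Definition |
|---|---|---|
| $u_j(P)$ | Utility | $\max_x\,[v_j(x)-P(x)]\in[0,1]$ |
| $\Phi(P)$ | Total utility | $\sum_j u_j(P)$ |
| $w(x;P)$ | Surplus of allocation $x=(x_j)$ | $\sum_j[v_j(x_j)-P(x_j)]$ |
| $\mathrm{reg}(x;P)$ | Regret | $\Phi(P)-w(x;P)$, a sum of $n$ nonnegative terms |
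| $R(p)$ | Regularizer | $\ln S+\sum_i p_i\ln p_i\in[0,\ln S]$ |

When the $x_j$ are lotteries, $w$ and $\mathrm{reg}$ are averaged over them.

The *welfare* of an allocation is its total value less its largest payout, that is, $\min_{q\in\Delta}w(x;q)$. This is the CPCAM objective without starting orders. By linear programming duality, the optimum with fractional fills is

$$\mathrm{OPT}=\min_{p\in\Delta}\Phi(p).$$

A mechanism is *truthful in expectation* if an honest report maximizes each trader's expected utility whatever the others report. It is *individually rational* if no trader pays more than the reported value of what she receives. It has *seed* $D$ and *loss* $L$ if, for all reports and all realizations of its randomness, the organizer loses at most $D$ in every state and the welfare is at least $\mathrm{OPT}-L$.

### 2.1 From the CPCAM to Sampled Prices

The CPCAM prices minimize $\Phi(p)-\sum_i\theta_i\ln p_i$, where $\theta$ is the vector of starting orders. We replace the barrier by $R$, and we sample instead of minimizing. For a convex Lipschitz function $f$ on $\Delta$, let $\mathrm{Gibbs}(f)$ be the distribution with density proportional to

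$$\exp\big(-(f(p)+bR(p))/\tau\big).$$

In this section we assume $n\ge100$, since for smaller $n$ rejecting all orders meets the stated bounds. Set

$$m=\lceil\log_2n\rceil,\qquad r=(m+2)^2\le n,\qquad \kappa=\frac1{16r},\qquad \eta=\frac{\kappa}{32\sqrt{\ln n}},$$

$$\tau=\frac1\eta\sqrt{\frac{\ln S}{S}},\qquad b=\frac1\eta\sqrt{\frac S{\ln S}},\qquad B=S\tau+b\ln S=O\big(\sqrt{S\log S}\,\log^{5/2}n\big).$$

#### 2.1.1 Previous Results

We use four published facts.

- **Concentration [4]; see also [8].** Suppose that $V$ is $c$-strongly convex in a norm and that $\varphi$ is 1-Lipschitz in that norm. Under the density proportional to $e^{-V}$, we have $\mathbb E e^{\lambda(\varphi-\mathbb E\varphi)}\le e^{\lambda^2/2c}$. The function $R$ is 1-strongly convex in $\ell_1$, and $b\tau=\eta^{-2}$. So under any $\mathrm{Gibbs}(f)$, if $\varphi$ is 1-Lipschitz in $\ell_1$, the variable $\zeta=(\varphi-\mathbb E\varphi)/\tau$ satisfies
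$$\mathbb E e^{\lambda\zeta}\le e^{\lambda^2\eta^2/2},\qquad \Pr(|\zeta|>t)\le2e^{-t^2/2\eta^2}.\tag{1}$$
- **Discrepancy [16, 27].** Any $N$ vectors in $[-1,1]^d$ can be signed so that their sum has $\ell_\infty$ norm $O(\min(\sqrt d,\sqrt{N\log 2d}))$. Signs achieving $O(\sqrt{d\log 2d})$ can be found in polynomial time.
- **Prékopa's theorem [24].** Marginals of log-concave functions are log-concave.
- **Sampling [17].** A log-concave density on a simplex, with an evaluable logarithm of polynomially bounded range, can be sampled to inverse polynomial total variation error in polynomial time.

The next two lemmas adapt standard arguments. The first says that sampled prices nearly clear the market; compare Kalai and Vempala [12].

**Lemma 1** *Let $-g(p)$ be a subgradient of $f$ at $p$. If $p\sim\mathrm{Gibbs}(f)$, then $\mathbb E[(q-p)\cdot g(p)]\le B$ for every $q\in\Delta$.*

**Proof** The map $p\mapsto p_t=p+t(q-p)$ sends $\Delta$ into itself with Jacobian $(1-t)^{S-1}$. By convexity, $R(p_t)\le R(p)+t\ln S$. A change of variables therefore gives

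$$\mathbb E\,e^{-(f(p_t)-f(p))/\tau}\le(1-t)^{-S}e^{tb\ln S/\tau}.$$

Both sides equal 1 at $t=0$. Since $f$ is Lipschitz and differentiable almost everywhere, we may compare right derivatives at $0$. This gives the claim. ∎

The second lemma turns guarantees in expectation into sure guarantees. Its proof is the halving argument of [16].

**Lemma 2** *Give each trader a finite lottery over (bundle, value, payment) vectors in $[0,1]^{S+2}$. These lotteries have a coupling in which every coordinate of the total is always within $O(\min(\sqrt S,\sqrt{n\log S}))$ of its mean.*

**Proof** First suppose that each lottery consists of $K$ equally likely slots, where $K$ is a power of two. Pair the slots of each trader, and sign the $nK/2$ difference vectors with small discrepancy. Reverse all the signs with probability $1/2$, and keep from each pair the slot indicated by its sign.

Every slot survives with probability $1/2$, and the mean total moves by $O(\min(\sqrt S,\sqrt{nK\log S})/K)$. Repeat until each trader has one slot. The errors form a geometric series.

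For general probabilities, approximate them by dyadic ones and take a convergent subsequence of the couplings. ∎

### 2.2 The Mechanism

We first define a *price process*, which can be run on any set of traders. It makes a sequence of draws. Each draw comes from $\mathrm{Gibbs}(\sum_jf_j)$, and we call $f_j$ the *term* of trader $j$ at that draw.

**Stage 0.** Draw $p_0$ with terms $f_j(p)=u_j(p)$, and let $P_0=p_0$.

**Stage $k+1$, for $0\le k<m$.** Let $p^{(1)},\dots,p^{(N)}$ be all the draws made so far, and let $f_{j,l}$ be the term of $j$ at draw $l$. Let $x_j^k$ be her demand under $P_k$.

1. *Probe.* Choose $t\in\{1,\dots,m\}$ with probability $2^{-t}$. With the remaining probability, set every $\hat\rho_j=1$ and go to step 2. Choose $l_1,\dots,l_t$ independently and uniformly from $\{1,\dots,N\}$. For each $s\le t$, make a new draw $p'_s$ with the same terms as draw $l_s$. Let $g_{j,s}$ be
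$$1-\exp\Big(\big(f_{j,l_s}(p'_s)-f_{j,l_s}(p^{(l_s)})\big)/\tau\Big)$$
clipped to $[-\kappa,\kappa]$, and set
$$\hat\rho_j=1+(2N)^t\,\mathbf 1\{l_1\le\dots\le l_t\}\prod_{s\le t}g_{j,s}.$$

2. *Form a target.* Draw a reference price $o$ with terms $u_j$, and let $y_j$ be the demand at $o$. Put $c_j=4-\frac72\hat\rho_j$. Let $z_j$ be the lottery that gives $x_j^k$ with probability $c_j$ and $y_j$ otherwise, and let $\bar z_j$ be its mean.

3. *Price the target.* Let $M(x)=\max(P_k(x),\,o\cdot x)$, and for $p\in\Delta$ let $P^p(x)=\frac12p\cdot x+\frac12M(x)$. Draw $p_{k+1}$ with terms
$$f_j(p)=2u_j(P^p)+\tfrac12\,p\cdot\bar z_j,$$
and set $P_{k+1}=P^{p_{k+1}}$.

The process makes at most $1+m(m+2)\le r$ draws. Hence $|\hat\rho_j-1|\le1/8$, and $c_j$ is a probability. Every term is convex and 1-Lipschitz in $\ell_1$. By induction, the term of trader $j$ depends only on her own report and on the earlier draws and coin flips.

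**The SPCAM** For each trader $j$, consider the process run on the other $n-1$ traders. Offer her $P_k$ with probability $2^{-k-1}$, for $0\le k<m$, and offer nothing with probability $2^{-m}$. Her demand is then a lottery over $L_j$. For each bundle, charge her its expected menu price conditional on her choosing it. Finally, couple the $n$ lotteries by Lemma 2.

The steps have the following roles. A common draw would nearly clear the market but would not be truthful. The probe estimates how the process changes when $j$ is left out. The target $z$ records the allocation that leaving traders out fails to deliver, and it acts as a starting order for the next stage. The maximum in $M$ is a bid–ask spread. It recovers the discount that traders obtain by being left out of their own prices.

#### 2.2.1 Properties of the SPCAM

**Truthfulness**

**Theorem 1** *The SPCAM is truthful in expectation and individually rational, and its payments are nonnegative.*

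**Proof** The distribution of the menu offered to $j$ does not depend on her report, and an honest report selects a best bundle from every menu. Averaging the payments and coupling the lotteries leave her expected utility unchanged under any report. A demanded bundle always costs between zero and its reported value, so the same holds for its averaged price. ∎

**Leaving One Trader Out**

From now on, $\mathbb E$ refers to the process run on all traders and $\mathbb E_j$ to the process run without $j$. The probe is a randomly truncated power series, as in [19]. It is useful because it costs only $m$ draws and is nearly unbiased.

**Lemma 3** *Let $\omega$ be the history through stage $k<m$, and let $\hat\rho_j$ be computed in stage $k+1$. For every function $h(\omega)$ with $|h|\le1$,*

$$\big|\mathbb E_jh-\mathbb E[\hat\rho_jh]\big|\le1/n .$$

**Proof** Let $\zeta_l$ be the function $f_{j,l}/\tau$, centered under the conditional distribution of draw $l$. Write $\mathbb E'$ for expectation over a new draw $p'$ from that distribution.

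Removing $j$ changes no other trader's term as a function of the history. So the likelihood ratio of the two processes is

$$\rho=\prod_{l\le N}\frac1{1-\gamma_l},\qquad \gamma_l=\mathbb E'\Big[1-e^{\zeta_l(p')-\zeta_l(p^{(l)})}\Big].$$

Let $\hat\gamma_l$ be the same expectation with the integrand clipped to $[-\kappa,\kappa]$. The probe draws are independent given $\omega$, so

$$\mathbb E[\hat\rho_j\mid\omega]=1+\sum_{t=1}^m\ \sum_{l_1\le\dots\le l_t}\hat\gamma_{l_1}\cdots\hat\gamma_{l_t}.$$

This is the power series of $\prod_l(1-\hat\gamma_l)^{-1}$ truncated at degree $m$. Since $N\kappa\le1/16$, the omitted part is at most $16^{-m}\le n^{-4}$.

Call $\omega$ *good* if $|\zeta_l(p^{(l)})|\le\kappa/8$ for all $l$. For good $\omega$, (1) gives $|\gamma_l|\le\kappa$. Clipping can then occur only if $|\zeta_l(p')|>\kappa/4$, which has probability at most $2n^{-32}$. The integrand is at most $1+2e^{\zeta_l(p')}$ in absolute value, so Cauchy–Schwarz and (1) give $|\gamma_l-\hat\gamma_l|\le n^{-15}$. On $[-\kappa,\kappa]^N$, the product $\prod_l(1-\gamma_l)^{-1}$ is 2-Lipschitz in each variable. Thus

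$$\big|\mathbb E[\hat\rho_j\mid\omega]-\rho\big|\le2n^{-4}\qquad\text{for good }\omega.$$

By (1), $\omega$ is bad with probability at most $2Nn^{-8}\le2n^{-7}$. Each factor of $\rho$ has conditional second moment at most $e^{2\eta^2}$, so $\mathbb E\rho^2\le2$. By Cauchy–Schwarz, bad histories contribute at most $n^{-3}$ to $\mathbb E[\rho+\hat\rho_j]$. The lemma follows because $\mathbb E_jh=\mathbb E[\rho h]$. ∎

**Welfare and Risk**

This is our main result.

**Theorem 2** *The SPCAM has seed $O(B)$ and loss $O(B)$, where $B=O(\sqrt{S\log S}\,\log^{5/2}n)$.*

**Proof** Let $o\sim\mathrm{Gibbs}(\Phi)$, let $y$ be the demand at $o$, and put $F=\mathbb E\Phi(o)\ge\mathrm{OPT}$. Let $x$ denote the lotteries of the SPCAM and $U_j$ the expected utility of trader $j$. We will prove

$$w(x;q)\ge F-O(B)\quad\text{for all }q\in\Delta,\qquad\qquad\sum_jU_j\le F+O(B).\tag{2}$$

The organizer's expected profit in state $i$ is $w(x;e_i)-\sum_jU_j$. So (2) and Lemma 2 imply the theorem.

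We begin with two observations. First, $w(y;q)=\Phi(o)-(q-o)\cdot\sum_jy_j$. Lemma 1 therefore gives

$$\mathbb E\,w(y;q)\ge F-B\qquad\text{for every }q\text{ independent of }o.\tag{3}$$

Second, $u_j(\max(P,P'))\le\min(u_j(P),u_j(P'))$. It follows that, for each trader and each bundle,

$$\text{regret under }\max(P,P')\ \le\ \text{regret under }P+\text{regret under }P'.\tag{4}$$

*(Part 1: One stage)* With $o$ independent of the history through stage $k$, define

$$\alpha_k=\mathbb E\,\mathrm{reg}(x^k;o),\qquad\beta_k=\mathbb E\,\mathrm{reg}(y;P_k),\qquad\Gamma_k=\alpha_k+\beta_k .$$

By (3), $\alpha_0,\beta_0\le B$.

Consider stage $k+1$, with its $o$, $y$, $z$ and $M$. The allocation $x^k$ has no regret under $P_k$, and $y$ has none at $o$. Applying (4) to both outcomes of each $z_j$ gives

$$\mathbb E\,\mathrm{reg}(z;M)\le\Gamma_k.\tag{5}$$

Write $p=p_{k+1}$, $X=\sum_jx_j^{k+1}$ and $Z=\sum_j\bar z_j$. For every $q\in\Delta$,

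$$w(x^{k+1};P^q)=\Phi(P_{k+1})-\tfrac12(q-p)\cdot X,\qquad w(z;P^q)\le\Phi(P_{k+1})-\tfrac12(q-p)\cdot Z .$$

The sum of the terms in step 3 has subgradient $-(X-Z/2)$ at $p$. Applying Lemma 1 conditionally on the earlier draws yields

$$2\,\mathbb E\,w(x^{k+1};P^q)-\mathbb E\,w(z;P^q)\ge\mathbb E\Phi(P_{k+1})-B .$$

Now substitute $w(\cdot;P^q)=\frac12w(\cdot;q)+\frac12w(\cdot;M)$, and use $w(x^{k+1};M)\le\Phi(M)$ together with (5). Define

$$W_k=\mathbb E\,w(x^k;q)-F,\qquad\widetilde W_k=\mathbb E\,w(z;q)-F,\qquad s_k=\mathbb E\Phi(P_{k+1})-\tfrac12\mathbb E\Phi(M)-\tfrac12F .$$

The result is

$$2W_{k+1}-\widetilde W_k\ge2s_k-\Gamma_k-2B.\tag{6}$$

*(Part 2: Regret grows only linearly)* Let $y'$ be an independent copy of $y$. By (3), $\mathbb E\,w(y';p)\ge F-B$. By (4), $\mathbb E\,w(y';M)\ge\mathbb E\Phi(M)-\beta_k-\beta_0$. Averaging these two bounds gives

$$0\le\beta_{k+1}\le s_k+B+\tfrac12\beta_k.\tag{7}$$

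Next take $q=\mathbb Eo$ in (6). Surplus is affine in the price, so for this $q$ we have $W_{k+1}=-\alpha_{k+1}$. Each $z_j$ mixes $x_j^k$ and $y_j$, and individual regrets are nonnegative, so $\widetilde W_k\ge-\alpha_k-\alpha_0$. Therefore

$$\alpha_{k+1}+s_k\le\tfrac12\alpha_k+\tfrac12\Gamma_k+\tfrac32B.\tag{8}$$

Adding (7) and (8) gives $\Gamma_{k+1}\le\Gamma_k+\frac52B$. We conclude that

$$\Gamma_k\le3(k+1)B,\qquad-\tfrac12\Gamma_k-B\le s_k\le3(k+2)B.\tag{9}$$

*(Part 3: Welfare)* Fix any $q\in\Delta$, and let

$$W'_k=\sum_j\mathbb E_j\big[v_j(x_j^k)-q\cdot x_j^k\big]-F .$$

Here $x_j^k$ is the demand of $j$ under the menu $P_k$ produced without her. So $W'_k$ describes what the mechanism actually delivers at stage $k$.

Recall that $c_j=4-\frac72\hat\rho_j$ and that $y$ is independent of $c_j$. Apply Lemma 3 to $h=v_j(x_j^k)-q\cdot x_j^k$ and to $h=1$, sum over $j$, and use (3). This gives

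$$\widetilde W_k\ge4W_k-\tfrac72W'_k-\tfrac12B-7 .$$

Combining this with (6) and (9),

$$\tfrac72W'_k\ge4W_k-2W_{k+1}-O((k+1)B).$$

After multiplication by $2^{-k-1}$, the right side telescopes:

$$\tfrac72\sum_{k<m}2^{-k-1}W'_k\ge2W_0-2^{1-m}W_m-O(B)\ge-O(B).$$

The last step uses $W_0\ge-B$ and $W_m\le n\le2^m$. Since

$$w(x;q)=(1-2^{-m})F+\sum_{k<m}2^{-k-1}W'_k$$

and $F\le n$, the first half of (2) follows.

*(Part 4: Payments)* Define

$$A_k=\mathbb E\Phi(P_k)-F,\qquad\sigma_k=\sum_j\mathbb E\,|u_j(P_k)-u_j(o)|,$$

where $o$ is the reference price of stage $k+1$. Since $u_j(M)\le\min(u_j(P_k),u_j(o))$, we have $\mathbb E\Phi(M)\le F+\frac12(A_k-\sigma_k)$. The definition of $s_k$ then gives

$$A_{k+1}\le s_k+\tfrac14A_k-\tfrac14\sigma_k .$$

Starting from $A_0=0$, induction and (9) show that $A_k\le4(k+1)B$, and hence that

$$A_{k+1}\le4(k+2)B-\tfrac14\sigma_k.\tag{10}$$

Apply Lemma 3 to $h=u_j(P_k)-\mathbb Eu_j(o)$. Using $|\hat\rho_j-1|\le1/8$ and Jensen's inequality,

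$$\mathbb E_ju_j(P_k)-\mathbb Eu_j(P_k)\le\tfrac18\mathbb E|h|+\tfrac1n\le\tfrac18\mathbb E\,|u_j(P_k)-u_j(o)|+\tfrac1n .$$

Summing over $j$ and using (10),

$$\sum_j\mathbb E_ju_j(P_k)\le F+A_k+\tfrac18\sigma_k+1\le F+A_k-\tfrac12A_{k+1}+2(k+2)B+1 .$$

Multiply by $2^{-k-1}$ and sum over $k<m$. The terms in $A_k$ telescope to $-2^{-m-1}A_m\le1$. This proves the second half of (2). ∎

**Running Time**

**Theorem 3** *For explicitly listed orders, a version of the SPCAM runs in polynomial time in the real-arithmetic model. It is exactly truthful in expectation and individually rational. It meets the bounds of Theorem 2 with probability at least $1-1/n$.*

**Proof** For each trader, generate $K$ independent offers, where $K$ is the least power of two above $n\ln(2n(S+2))$. Each offer requires at most $r$ log-concave draws, which we make to total variation error $n^{-3}$ using only the other traders' reports. Her responses to these offers, with their prices, form her $K$ slots in Lemma 2.

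Each slot survives with probability exactly $1/K$. So the proof of Theorem 1 applies regardless of the sampling error.

The sampling error changes each expected total by at most 1. By Hoeffding's inequality, all $S+2$ empirical totals are within 1 of their means with probability at least $1-1/n$. Polynomial-time signing adds an error of $O(\sqrt{S\log S})=O(B)$. ∎

**Removing the Seed Money**

The organizer need not take any risk. We mix the SPCAM with a second rule that earns a profit whenever it opens the market.

**Theorem 4** *There is an individually rational mechanism that is truthful in expectation and has seed $0$ and loss $O(\sqrt{S\log S}\,\log^{7/2}n)$.*

**Proof** Choose a constant $C\ge1$ so that $CB$ bounds the expected deficit and the expected loss given by (2), and also the rounding error in profit and welfare. Set

$$\varepsilon=\frac1{\ln n},\qquad\Lambda=12CB\ln n,\qquad\psi(u)=\frac{u^{1+\varepsilon}}{1+\varepsilon},\qquad\Psi(p)=\sum_j\psi(u_j(p)).$$

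With $\nu=\mathrm{Gibbs}(0)$, let

$$G=-\tau\ln\int e^{-\Psi/\tau}\,d\nu .$$

Let $G_j\le G$ be the same quantity without trader $j$. Write $\langle\cdot\rangle$ for expectation under $\mathrm{Gibbs}(\Psi)$.

*(Part 1: The second rule)* If $G\le\Lambda$, nobody trades. Otherwise, draw $p\sim\mathrm{Gibbs}(\Psi)$ and give trader $j$ her demand at $p$ with probability $\psi'(u_j(p))\in[0,1]$. Her expected payment is her expected reported value minus

$$U_j=(G-\max(G_j,\Lambda))_+ .$$

As in [14], this payment is collected in proportion to the reported value of the bundle received.

To prove truthfulness, fix the other reports and take two valuations $v$ and $v'$ for trader $j$. Let

$$u_t(p)=\max_x\,[(1-t)v'(x)+tv(x)-p\cdot x],$$

where $x$ ranges over both lists. The function $\psi(u_t(p))$ is jointly convex in $(t,p)$. By Prékopa's theorem, $G$ is convex in $t$. If $x'(p)$ is the demand under $v'$, then

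$$\psi(u_t)\ge\psi(u_0)+t\,\psi'(u_0)\,(v-v')(x'(p)).$$

Bounding the right derivative of $G$ at $t=0$ in this way gives

$$U_j(v)\ge U_j(v')+\mathbb E\,[(v-v')(\text{bundle received on reporting }v')].$$

This also holds when the report $v'$ closes the market, since the right side is then zero.

The right side is the utility of a trader with valuation $v$ who reports $v'$, so the rule is truthful. Taking $v=0$ shows that payments are nonnegative. Individual rationality follows from $U_j\ge0$.

*(Part 2: Its profit)* Suppose that $G>\Lambda$. Since $u\psi'(u)=(1+\varepsilon)\psi(u)$, Lemma 1 shows that the expected surplus at every $q$ is at least $(1+\varepsilon)\langle\Psi\rangle-B$.

To bound the utilities, write $\psi_j=\psi(u_j)$ and $\zeta=(\psi_j-\langle\psi_j\rangle)/\tau$. Then

$$G-G_j=\langle\psi_j\rangle+\tau\ln\langle e^\zeta\rangle\le\langle\psi_j\rangle+\tau\langle e^\zeta-1-\zeta\rangle .$$

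Where $|\zeta|\le\kappa$, we have $e^\zeta-1-\zeta\le\kappa|\zeta|$. Also $\tau\langle|\zeta|\rangle\le2\langle\psi_j\rangle$, because $\psi_j\ge0$. By (1), Cauchy–Schwarz and $\tau\le n^3$, the region $|\zeta|>\kappa$ contributes at most $1/n$. Since $2\kappa\le\varepsilon/2$,

$$\sum_jU_j\le\sum_j(G-G_j)\le(1+\varepsilon/2)\langle\Psi\rangle+1.\tag{11}$$

We also have, for all reports,

$$\min\Psi\le\langle\Psi\rangle\le G\le\min\Psi+2B\ln n .$$

The middle inequality is the nonnegativity of relative entropy. For the last one, shrink $\Delta$ by a factor $1/n$ about a minimizer of $\Psi$. On the resulting set, $\Psi\le\min\Psi+1$, and the set has $\nu$-measure at least $n^{-S}e^{-b\ln S/\tau}$.

It follows that the expected profit in every state is at least $\varepsilon G/2-3B\ge\varepsilon G/4$. It also follows that the sum $\sum_j(G-G_j)$ is at most $2G$.

*(Part 3: The mixture)* Serve trader $j$ by the second rule with probability $\lambda_j=\Lambda/\max(G_j,\Lambda)$, and by her SPCAM lottery otherwise. Both rules are computed from all the reports. Then apply Lemma 2. The weight $\lambda_j$ does not depend on her report, so the mixture is truthful in expectation.

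For $u\in[0,1]$ we have $\psi(u)\ge(u-1/n)/2e$. Hence $\mathrm{OPT}\le6G+1$. If $G\le\Lambda$, then every $\lambda_j$ equals 1, nobody trades, and the loss is at most $6\Lambda+1$.

If $G>\Lambda$, put $\lambda=\Lambda/G$. Then $0\le\lambda_j-\lambda\le(G-G_j)/G$, so $\sum_j(\lambda_j-\lambda)\le2$. Replacing every $\lambda_j$ by $\lambda$ therefore changes expected profit and surplus by at most 4.

The expected profit in each state is thus at least

$$\lambda\varepsilon G/4-CB-4=2CB-4\ge CB,$$

and it remains nonnegative after rounding. The second rule has nonnegative expected surplus in every state. So the realized welfare is at least

$$(1-\lambda)\mathrm{OPT}-2CB-4\ge\mathrm{OPT}-O(\Lambda).\qquad∎$$

## 3 Performance Comparison

Following [23], we compare mechanisms while accounting for the risk that they place on the organizer. We first record what the standard approach achieves, and then bound all truthful mechanisms from below.

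**VCG with the LMSR**

The next bound is a routine combination of VCG payments with the LMSR cost function. It is the better choice when there are fewer traders than states.

**Theorem 5** *There is an individually rational mechanism that is truthful in expectation and has seed and loss $O(\sqrt{n\log S})$.*

**Proof** Let $b'=\sqrt{n/\ln S}$ and $\mathcal C(X)=\max_{p\in\Delta}[p\cdot X-b'R(p)]$. Choose lotteries that maximize expected value minus $\mathcal C$ of the expected total bundle. Collect VCG payments in proportion to realized value.

The optimal objective is $V=\min_p[\Phi(p)+b'R(p)]\ge\mathrm{OPT}$. The expected surplus in every state is at least $V-b'\ln S$.

Let $p^*$ and $p^{-j}$ be the minimizers with and without trader $j$. Strong convexity gives $\|p^*-p^{-j}\|_1\le1/b'$. Her VCG utility is therefore at most

$$u_j(p^{-j})\le u_j(p^*)+1/b'.$$

The utilities sum to at most $V+n/b'$, and Lemma 2 completes the proof. ∎

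**A Lower Bound for All Mechanisms**

We place many copies of the Myerson–Satterthwaite problem in one market. Their claims are orthogonal, so the organizer has little scope to hedge one against another.

**Theorem 6** *Every individually rational mechanism that is truthful in expectation, with seed $D$ and loss $L$, satisfies*

$$D+L\ge\frac{\sqrt{\min(n,S)}}{216}.$$

*This holds even if each trader has one limit order on a publicly known bundle.*

**Proof** Let $h$ be a power of two with $\min(n,S)/4<h\le\min(n,S)/2$, and let $H$ be an $h\times h$ Hadamard matrix. Use $2h$ states $(i,\pm)$, and let any further states duplicate the first. Let $a_k$ pay $(1\pm H_{ki})/2$ in state $(i,\pm)$.

For each $k\le h$, one trader wants $a_k$ and another wants $\mathbf 1-a_k$. Their limit prices are $\frac12+\delta\xi_k$ and $\frac12+\delta\xi'_k$, where $\delta=1/(2\sqrt h)$ and all the $\xi$ are independent and uniform on $[-\frac12,\frac12]$. Any other traders want nothing.

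We may assume that the mechanism assigns fractions $x_k$ and $x'_k$ of these orders. Indeed, trimming a bundle to the largest such fraction that it contains preserves its value and reduces the payouts.

For every vector $t$, we have $\|H^Tt\|_\infty\ge\|t\|_2\ge\|t\|_1/\sqrt h$. So the largest payout is at least $\sum_k[\frac12(x_k+x'_k)+\delta|x_k-x'_k|]$, and the welfare $W$ satisfies

$$W\le\delta\sum_k\big[\xi_kx_k+\xi'_kx'_k-|x_k-x'_k|\big].$$

Accepting exactly the pairs with $\xi_k+\xi'_k>0$ shows that $\mathbb E\,\mathrm{OPT}\ge\delta h/6$.

By the envelope formula and individual rationality, a trader with parameter $\xi$ and fill $x$ has average utility at least $\delta\,\mathbb E[(\frac12-\xi)x]$. The organizer's worst-case profit $\Pi$ equals $W$ minus the traders' utilities. Hence

$$\mathbb E[W+\Pi]\le\delta\sum_k\mathbb E\Big[(3\xi_k-\tfrac12)x_k+(3\xi'_k-\tfrac12)x'_k-2|x_k-x'_k|\Big].$$

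The coefficients of $x_k$ and $x'_k$ are at most 2, so each bracket is at most $(3\xi_k+3\xi'_k-1)_+$. This quantity has mean $4/27$. Therefore

$$D+L\ge\mathbb E[\mathrm{OPT}-W-\Pi]\ge\delta h\Big(\frac16-\frac4{27}\Big)=\frac{\sqrt h}{108}\ge\frac{\sqrt{\min(n,S)}}{216}.\qquad∎$$

**Table 2: Performance of mechanisms that are truthful in expectation**

| Mechanism | Seed | Loss |
|---|---|---|
| VCG with the LMSR | $O(\sqrt{n\log S})$ | $O(\sqrt{n\log S})$ |
| SPCAM | $O(\sqrt{S\log S}\,\log^{5/2}n)$ | $O(\sqrt{S\log S}\,\log^{5/2}n)$ |
| SPCAM with the profit rule | $0$ | $O(\sqrt{S\log S}\,\log^{7/2}n)$ |
| Any individually rational mechanism | $D$ | $\Omega(\sqrt{\min(n,S)})-D$ |

Theorems 2, 5 and 6 together determine the optimal sum of seed and loss up to polylogarithmic factors, for all $n$ and $S$.

## 4 Discussion

The organizer of a pari-mutuel market does not have to abandon the call auction in order to obtain truthful bids. The unavoidable cost grows like the square root of the number of traders until there are about as many traders as states. Beyond that point, additional traders affect it only through logarithmic factors. The dimension enters the analysis of the common draws only through Lemma 1, and the series of corrections converges at a rate that does not depend on $S$.

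The guarantees have limits. Truthfulness holds in expectation, so it relies on risk neutrality, and each trader's exposure must be bounded. Welfare includes the organizer's profit, which the spread can make substantial. We have not shown how to return that profit to the traders. The constants are too large for the mechanism to be used as written.

Three questions remain. We do not know whether the factors of $\log n$ are necessary. We have not made the seedless mechanism of Theorem 4 run in polynomial time while keeping its sure solvency. Finally, it would be interesting to know whether the same square-root law holds for mechanisms that are truthful for every outcome of their coin flips.
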